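\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\proj}{proj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Phase Transition in the Minimax Regret of Online MIMO Power Control with Noisy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stiakogiannakis, Mertikopoulos and Touati showed that a link with $K$ subcarriers and $M$ transmit antennas can trade power against rate over arbitrarily varying channels with regret $O(\sqrt{T\log(1+KM)})$, using only unbiased noisy gradients. We determine how far this guarantee can be improved as $T\to\infty$, for fixed system parameters, a positive noise level, and channel sequences fixed in advance. The answer depends on a gain $\lambda$: the largest slope of the rate utility times the largest channel power gain. The problem is trivial for $\lambda\le1$. With at least two antennas at each end, the minimax regret is $\Theta(\log T)$ for $1<\lambda<2$, $\Theta(T^{1/4})$ for $\lambda=2$, and $\Theta(\sqrt T)$ for $\lambda>2$. With one receive antenna the critical case is logarithmic, and with one transmit antenna every nontrivial case is. In the square-root regime, an annealed form of matrix exponential learning replaces $\log(1+KM)$ by $\log\min\{M,\lambda\}$ in the leading term. Its constant is asymptotically optimal as $\min\{M,\lambda\}$ grows, provided that the noise is sufficiently strong.
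\end{abstract}

\section{Introduction}

A wireless transmitter must decide how much power to radiate, and in which directions, before it knows the state of the channel. In static networks, simple feedback rules settle this question \cite{FM}. When the channel follows no statistical model, a natural goal is small \emph{regret}, that is, performance close to that of the best fixed transmit profile in hindsight.

Stiakogiannakis, Mertikopoulos and Touati \cite{SMT} took this approach to multi-carrier, multiple-input and multiple-output (MIMO) links. Their loss is the radiated power minus a concave utility of the rate, and they model imperfect channel state information (CSI) by zero-mean noise on its gradient. After tuning, the mean regret bound that they state for matrix exponential learning (MXL) has leading term
\begin{equation}\label{eq:old}
P\bar V\sqrt{2T\log(1+KM)}.
\end{equation}
Here $P$ is the peak power and $\bar V^2$ bounds the mean squared spectral norm of the observed gradient. They point to general lower bounds for online optimization as evidence that the order $\sqrt T$ is tight. Those bounds use losses that need not come from any channel, so they leave the question open for power control.

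Square-root guarantees are also known for rate maximization \cite{MB14} and energy efficiency \cite{MB16}. Bounded CSI errors are treated in \cite{YN}, and \cite{BMNS} surveys the area. Logarithmic regret follows from strong convexity or exp-concavity \cite{HAK}, and the former condition is used in \cite{MB16}. Fast rates are also available for the logarithmic loss on density matrices, with exact feedback \cite{ZAK,TCXL}. None of these results applies here: the power control loss is linear when the channel vanishes, and its gradient is observed in noise. For noisy gradients, optimal rates are known for generic classes of convex functions \cite{NY,ABRW,HK,RS,Liu}. To our knowledge, no published result improves the order of \eqref{eq:old} for the class of \cite{SMT}, or proves a matching lower bound within that class.

\subsection*{Summary of results and paper outline}

We fix the system parameters and a positive noise level, let $T\to\infty$, and take the worst case over channel sequences fixed in advance. Let $\lambda$ be the largest slope of the utility times the largest channel power gain.
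\begin{itemize}
\item \emph{Order of growth.} Theorem~\ref{thm:rates} gives the order of the minimax regret for every $\lambda>1$ and every antenna configuration. The possible orders are $\log T$, $T^{1/4}$ and $\sqrt T$. The order in \eqref{eq:old} is optimal exactly when $M\ge2$ and $\lambda>2$.
\item \emph{Dimension.} Theorem~\ref{thm:mxl} lowers the leading term to $P\bar V\sqrt{2T\log\min\{M,\lambda\}}$. This term does not involve $K$, and it stops growing with $M$ once $M\ge\lambda$.
\item \emph{Constant.} Theorem~\ref{thm:sharp} shows that no policy improves this term by a constant factor when $\min\{M,\lambda\}$ is large and the noise is sufficiently strong.
\end{itemize}
The reason is that a user who pays for power only transmits where the rate responds, and the rate is curved wherever it responds. This curvature determines the optimal power on each subcarrier. It can fail to determine the correlations between antennas, but only if $\lambda>2$.

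Section~\ref{sec:model} gives the model, and Section~\ref{sec:results} states the policies and theorems. Section~\ref{sec:hard} constructs the channels used in the lower bounds. The proofs are in the appendix.

\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{SMT}. A link has $K$ subcarriers, $M$ transmit antennas and $N$ receive antennas. Let $d=KM$, and let $\mathcal H$ be the space of block-diagonal Hermitian matrices with $K$ blocks of size $M\times M$. We write $\ip AB=\tr(AB)$, and $|A|$, $\|A\|$, $\|A\|_1$ for the Frobenius, spectral and trace norms. The positive and negative parts of $A$ are $A_\pm\succeq0$. Logarithms are natural.

In frame $n$, the user chooses a covariance profile $Q_n$ from
\[
\X=\{Q\in\mathcal H: Q\succeq0,\ \tr Q\le P\}
\]
and incurs the loss $\ell_n(Q_n)$, where
\begin{equation}\label{eq:loss}
\ell_n(Q)=\tr Q-\phi_n(R_n(Q)),\qquad R_n(Q)=\log\det(I+H_nQH_n^\dag).
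\end{equation}
The effective channel $H_n$ is block-diagonal with $N\times M$ blocks. The pairs $(H_n,\phi_n)$ form an arbitrary sequence, fixed in advance, subject to two assumptions:
\begin{itemize}
\item[(A1)] $\|H_n\|\le1$.
\item[(A2)] $\phi_n$ is concave, nondecreasing and $\lambda$-Lipschitz.
\end{itemize}
With $\phi_n'\in[0,\lambda]$ a supergradient of $\phi_n$ at $R_n(Q_n)$, the gradient of the loss is
\begin{equation}\label{eq:grad}
V_n=I-W_n,\qquad W_n=\phi_n'\,H_n^\dag(I+H_nQ_nH_n^\dag)^{-1}H_n .
\end{equation}
After the frame, the user observes only $\hat V_n=V_n+Z_n$, with $Z_n\in\mathcal H$. Let $\F_n$ be generated by the user's private randomness and the observations before frame $n$. The noise is arbitrary subject to
\begin{equation}\label{eq:noise}
\E[Z_n\mid\F_n]=0,\qquad \E[\|Z_n\|^2\mid\F_n]\le\sigma^2 .
\end{equation}
We let $\bar V$ be any known constant with $\E[\|\hat V_n\|^2\mid\F_n]\le\bar V^2$. For $\lambda\ge1$, one can take $\bar V=\sigma+\lambda$.

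The regret and the minimax regret are
\[
\Reg(T)=\max_{U\in\X}\sum_{n=1}^T[\ell_n(Q_n)-\ell_n(U)],\qquad
\Rm(T)=\inf\,\sup\,\E[\Reg(T)].
\]
The infimum runs over randomized policies that know $K,M,N,P,\lambda,\sigma$ and $T$. The supremum runs over all admissible sequences and noise processes.

\begin{remark}
Assumption (A1) is a choice of units. If $\|H_n\|^2\le g$, multiply all powers and losses by $g$, which leaves the gradients unchanged. Thus $P$ is the peak signal-to-noise ratio, and $\lambda$ is $g$ times the original Lipschitz constant. If $\lambda\le1$, then $Q=0$ is optimal in every frame, because $R_n(Q)\le\tr Q$, and so $\Rm(T)=0$. From now on, $\lambda>1$.
\end{remark}

\begin{remark}
The tail hypothesis of \cite{SMT} asks for a decay exponent above four. Our upper bounds use only \eqref{eq:noise}. Our lower bounds use Gaussian or bounded noise, so they also hold under that hypothesis.
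\end{remark}

\section{Optimal Power Control with Imperfect CSI}\label{sec:results}

\subsection{The three regimes}

Our first policy is projected online gradient descent \cite{Zin}:
\begin{equation}\label{eq:OGD}
Q_1=0,\qquad Q_{n+1}=\proj_\X(Q_n-\gamma_n\hat V_n).\tag{OGD}
\end{equation}

\begin{theorem}\label{thm:rates}
Fix $K,M,N\ge1$, $P,\sigma>0$ and $\lambda>1$. As $T\to\infty$, with constants that depend on these parameters,
\[
\Rm(T)=
\begin{cases}
\Theta(\log T)&\text{if $M=1$, or $\lambda<2$, or $(\lambda,N)=(2,1)$},\\
\Theta(T^{1/4})&\text{if $\lambda=2$ and $M,N\ge2$},\\
\Theta(\sqrt T)&\text{if $\lambda>2$ and $M\ge2$}.
\end{cases}
\]
If $M=1$ or $\lambda<2$, the rate is attained by \eqref{eq:OGD} with $\gamma_n=C/n$ for a large enough constant $C$. The rate $T^{1/4}$ is attained by \eqref{eq:OGD} with $\gamma_n=n^{-3/4}$.
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{app:fast} and~\ref{app:lower}. The $O(\sqrt T)$ bound follows from Theorem~\ref{thm:mxl}.
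\end{IEEEproof}

\begin{remark}
The threshold can be anticipated from a stationary channel. At an interior optimum, $\E W=I$. A direction $\Delta\ne0$ along which the mean loss has no curvature must satisfy $W\Delta W=0$ almost surely, so $\Delta=-\E[V\Delta V]$. Since $\E V^2\preceq(\lambda-1)I$, this forces $\lambda\ge2$. The proof replaces this averaging argument by inequalities that hold in every frame.
\end{remark}

\begin{remark}
Stochastic convex optimization with growth of order $p$ around the optimum has error $T^{-p/(2p-2)}$ \cite{RS,JN}. The critical rate corresponds to $p=3$, although no growth condition is assumed here.
\end{remark}

\subsection{The leading term in the square-root regime}

Suppose that $M\ge2$, and put
\[
m=\min\{M,\lambda\},\qquad \gamma=T^{-1/4},\qquad \beta^*=\bar V\sqrt{T/(2\log m)} .
\]
Starting from $Y_1=-(\log d)I$ and $\beta_1=1$, the \emph{annealed MXL} policy is
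\begin{equation}\label{eq:AMXL}
\begin{aligned}
Q_n&=P\exp(Y_n/\beta_n),\\
Y_{n+1}&=Y_n-\hat V_n-\mu_nI,\\
\beta_{n+1}&=\beta_n+\gamma(1+\mu_n)\mathbf 1\{\beta_n<\beta^*\},
\end{aligned}\tag{AMXL}
\end{equation}
where $\mu_n\ge0$ is the least number for which $\tr Q_{n+1}\le P$. We show below that $\mu_n$ exists once $T$ is large enough that $\gamma\log d\le1/2$.

This is a matrix exponentiated gradient method \cite{TRW} with a variable parameter \cite{KwM,FHPF}. Its distinctive feature is the schedule. The temperature $\beta_n$ reaches its final value within $O(T^{3/4})$ frames, and it rises in proportion to the total price of power $1+\mu_n$.

\begin{theorem}\label{thm:mxl}
Let $M\ge2$ and $\lambda>1$. For all sufficiently large $T$, the policy \eqref{eq:AMXL} satisfies
\begin{equation}\label{eq:new}
\E[\Reg(T)]\le P\bar V\sqrt{2T\log m}+C\,T^{1/4}\log^2T,
\end{equation}
where $C$ depends only on $K,M,P,\lambda$ and $\bar V$.
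\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:mxl}.
\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
For every $P>0$ and $\eps_0>0$, there is an $m_0$ with the following property. If $m\ge m_0$ and $\sigma\ge\lambda m^2$, then for all $K$ and $N$, with $\bar V=\sigma+\lambda$,
\[
\liminf_{T\to\infty}\frac{\Rm(T)}{\sqrt T}\ge(1-\eps_0)P\bar V\sqrt{2\log m}.
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{remark}
The remainder in \eqref{eq:new} depends on $K$ and $M$. The improvement over \eqref{eq:old} therefore concerns long horizons in a given system.
\end{remark}

\begin{remark}
Other users or jammers may react to the focal user, so that $(H_n,\phi_n)$ is only $\F_n$-measurable. Our upper bounds then still hold, with the same proofs, for the mean regret against each fixed $U\in\X$. We make no claim about the mean of the maximum over $U$ in that setting.
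\end{remark}

\section{Worst-Case Channels}\label{sec:hard}

All our lower bounds use one family of channels, with the known utility $\phi_n(R)=\lambda R$. Only $r\le M$ antennas of one subcarrier reach the receiver. Power spent elsewhere only increases the loss, so we identify $Q$ with its $r\times r$ corner.

Choose a probability $\pi$, a power level $q$, a number $\eps\in[0,1/2]$, and a Hermitian $r\times r$ matrix $A$ with $\|A\|\le1$. Set
\[
b=\lambda\Big(\frac{1-\pi}{r}+\pi\Big),\qquad a=(b-q)^{-1/2},\qquad S=(I-\eps A)^{-1/2}.
\]
The channel is drawn independently in each frame. It equals $aS$ with probability $\pi$, and it equals each row $a\,e_i^\top S$ with probability $(1-\pi)/r$. It is padded with zeros. The family is admissible if $(b-q)(1-\eps)\ge1$ and if either $\pi=0$ or $N\ge r$.

Write $X=SQS$ and $x_i=X_{ii}-q$. Since $\tr Q=\tr X-\eps\ip AX$ and $1+a^2X_{ii}=a^2(b+x_i)$, the mean loss is, up to an additive constant,
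\begin{equation}\label{eq:mean}
\bar\ell(Q)=\sum_{i=1}^r\Big[x_i-b\log\Big(1+\frac{x_i}{b}\Big)\Big]
+\lambda\pi\log\frac{\prod_i(1+a^2X_{ii})}{\det(I+a^2X)}-\eps\ip AX .
\end{equation}
Each bracket equals $\int_0^{x_i}t/(b+t)\,dt$, and $x_i\le2P$. The middle term is nonnegative by Hadamard's inequality. Hence
\begin{equation}\label{eq:meanlow}
\bar\ell(Q)\ge\frac{\sum_ix_i^2}{2(\lambda+2P)}-\eps\ip AX .
\end{equation}

When $\pi=0$, the mean loss is linear on the profiles with $X_{ii}=q$ for all $i$. Its slope $\eps A$ can be hidden in the noise. For $r=2$, this is possible with $q>0$ exactly when $\lambda>2$. At $\lambda=2$, we instead take $\pi$ of order $q$. This leaves a region of size $q$ with curvature of order $q$, which is the source of the exponent $1/4$.

\section{Conclusions}

With noisy gradients, the square-root regret of \cite{SMT} is unavoidable exactly when the transmitter has several antennas and $\lambda>2$. In every other nontrivial case, the optimal order is $\log T$ or $T^{1/4}$. In the square-root regime, the number of subcarriers can be removed from the leading term. The resulting constant is asymptotically optimal for large $\min\{M,\lambda\}$ and strong noise. We have not determined the constant for weak noise, or the minimax regret when the dimensions grow with the horizon.

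\appendix[Technical Proofs]

Below, $c$ and $C$ denote positive constants that depend only on the system parameters and may change from line to line. The best profile in hindsight is deterministic. For the upper bounds, it is therefore enough to bound $\E\sum_n[\ell_n(Q_n)-\ell_n(U)]$ uniformly over $U\in\X$. When discussing a single frame, we drop the index $n$ and write
\[
\Delta=Q-U,\qquad \Gamma=\tr(W\Delta W\Delta)=|W^{1/2}\Delta W^{1/2}|^2 .
\]

\subsection{Curvature of the loss}\label{app:curv}

\begin{lemma}\label{lem:basic}
For all $Q,U\in\X$, we have $0\preceq W\preceq\lambda(I+Q)^{-1}$ and
\[
\ell(Q)-\ell(U)\le\ip V\Delta-\kappa\Gamma,\qquad \kappa=\frac1{2\lambda(1+P)}.
\]
\end{lemma}

\begin{IEEEproof}
Let $A=H^\dag H\preceq I$ and $G=H^\dag(I+HQH^\dag)^{-1}H=(I+AQ)^{-1}A$, so that $W=\phi'G$. If $A$ is invertible, then $G=(A^{-1}+Q)^{-1}\preceq(I+Q)^{-1}$. The general case follows by continuity in $A$.

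Next, $R(U)-R(Q)=\log\det(I-G^{1/2}\Delta G^{1/2})$. By the bound on $G$, the eigenvalues of $-G^{1/2}\Delta G^{1/2}$ lie in $(-1,P]$. On this interval, $\log(1+x)\le x-x^2/(2+2P)$. Concavity of $\phi$ then gives
\[
\phi(R(U))-\phi(R(Q))\le-\phi'\ip G\Delta-\phi'\,\frac{\tr(G\Delta G\Delta)}{2+2P}.
\]
Add $\tr\Delta$ and use $\phi'\ge(\phi')^2/\lambda$.
\end{IEEEproof}

The curvature $\Gamma$ is quadratic in $V$, whereas the feedback is unbiased only for linear functions of $V$. The next lemma bounds $\Gamma$ from below by an affine function of $V$.

\begin{lemma}\label{lem:B}
Consider the following three cases:
\begin{itemize}
\item[(i)] $M=1$ or $\lambda<2$, with $p=2$;
\item[(ii)] $\lambda=2$, with $p=3$;
\item[(iii)] $\lambda=2$ and $N=1$, with $p=2$.
\end{itemize}
In each case there is a continuous map $B=B(Q,U)\in\mathcal H$ such that, for every admissible $(H,\phi)$,
\begin{gather}
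\ip VB+C\Gamma\ge c|\Delta|^p,\label{eq:B1}\\
|B|\le C|\Delta|,\qquad \tr B\ge0,\qquad x^\dag Bx\le C\,x^\dag Ux\quad\text{for all }x\in\ker Q.\label{eq:B2}
\end{gather}
In cases (i) and (ii), $B$ is the gradient in $Q$ of a polynomial in $(Q,U)$.
\end{lemma}

\begin{IEEEproof}
The matrix $\Delta^2$ is the gradient of $\frac13\tr\Delta^3$. It satisfies \eqref{eq:B2}, because for $x\in\ker Q$,
\begin{equation}\label{eq:ker}
x^\dag\Delta^2x=x^\dag U^2x\le(\tr U)\,x^\dag Ux .
\end{equation}

\emph{Case (i).} Take $B=\Delta^2$. Let $t=1$ if $M=1$, and $t=\lambda$ otherwise. Then $\tr[(tI-W)\Delta(tI-W)\Delta]\ge0$, since either all the matrices are diagonal or $tI-W\succeq0$. Expanding gives
\[
2t\ip V{\Delta^2}+\Gamma\ge t(2-t)|\Delta|^2 .
\]

\emph{Case (ii).} By Lemma~\ref{lem:basic}, the eigenvalues $v_i$ of $V$ lie in $[-1,1]$, and
\begin{equation}\label{eq:Wbar}
W^c:=I+V\succeq2Q(I+Q)^{-1}\succeq\frac{2Q}{1+P}.
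\end{equation}
Put $\Sigma=\Gamma+\tr(W^c\Delta W^c\Delta)$. In an eigenbasis of $V$ that respects the blocks,
\begin{equation}\label{eq:Sigma}
\Sigma=4\ip V{\Delta^2}+2\Gamma=2\sum_{i,j}(1+v_iv_j)|\Delta_{ij}|^2 .
\end{equation}
All the summands are nonnegative. Keeping the diagonal ones gives
\begin{equation}\label{eq:traces}
\sum_{k=1}^K(\tr\Delta_k)^2\le M\Sigma/2,
\end{equation}
where $\Delta_k$ is the $k$th block. Also, $E=V\Delta+\Delta V$ satisfies $|E|^2\le\Sigma$, because $(v_i+v_j)^2\le2+2v_iv_j$.

Let $B'=Q\Delta^2+\Delta Q\Delta+\Delta^2Q$, which is the gradient of $\tr(Q\Delta^3)-\frac14\tr\Delta^4$. It satisfies \eqref{eq:B2}, since $\tr B'=3\tr(Q\Delta^2)$ and $x^\dag B'x=x^\dag UQUx\le P^2x^\dag Ux$ on $\ker Q$. By cyclicity of the trace,
\[
\ip V{B'}=\tr(Q\Delta^2)+\tr[Q(\Delta E+E\Delta)]-\tr(Q\Delta W^c\Delta).
\]
The middle term is at least $-2|Q^{1/2}\Delta|\,|EQ^{1/2}|\ge-\frac12\tr(Q\Delta^2)-2P\Sigma$. By \eqref{eq:Wbar} and $\Delta W^c\Delta\succeq0$, the last trace is at most $(1+P)\Sigma/2$. So, with $C_1=2+3P$ and $B=4C_1\Delta^2+B'$, identity \eqref{eq:Sigma} gives
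\[
\ip VB+2C_1\Gamma\ge\Sigma+\tfrac12\tr(Q\Delta^2).
\]
In an eigenbasis of $\Delta$, we have $Q_{ii}\ge\max\{\Delta_{ii},0\}$. Hence $\tr(Q\Delta^2)\ge\tr\Delta_+^3\ge(\tr\Delta_+)^3/d^2$. By \eqref{eq:traces} and $|\tr\Delta|\le P$, we also have $\Sigma\ge c|\tr\Delta|^3$. Now \eqref{eq:B1} follows from $|\Delta|\le\|\Delta\|_1=2\tr\Delta_+-\tr\Delta$.

\emph{Case (iii).} We define a matrix $B''$ block by block. In this paragraph and the next, all matrices refer to one block. If $\Delta=0$, put $B''=0$. Otherwise, put $a_\pm=\tr\Delta_\pm^2$, $s=\tr(Q+U)$, and
\[
\alpha=\frac{a_+a_-}{a_++a_-},\qquad
A=\frac{a_-\Delta_+^2+a_+\Delta_-^2}{a_++a_-},\qquad
B''=\frac{A+\alpha Q}{s}.
\]
Since $\Delta_+$ and $\Delta_-$ have orthogonal ranges, $0\preceq A\preceq\alpha I$, $\tr A=2\alpha$ and $A\preceq\Delta^2$. From $\alpha\le|\Delta|^2$ and $s\ge\|\Delta\|_1$, we get $|B''|\le(2+P)|\Delta|$. Thus $B''$ is continuous, and it satisfies \eqref{eq:B2} by \eqref{eq:ker}.

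The channel of the block is a row $z^\dag$ with $|z|\le1$. Therefore $\ip W{I+Q}=\phi'(|z|^2+z^\dag Qz)/(1+z^\dag Qz)\le2$, and
\[
s\ip V{B''}\ge2\alpha+\alpha\tr Q-\alpha\ip W{I+Q}\ge\alpha\tr Q .
\]
We claim that $(\tr\Delta)^2+\alpha\tr Q/s\ge c|\Delta|^2$. This is clear if $|\tr\Delta|\ge\|\Delta\|_1/2$. Otherwise $\tr\Delta_\pm\ge\|\Delta\|_1/4$, so $\alpha\ge\|\Delta\|_1^2/(32M)$, while $\tr Q=(s+\tr\Delta)/2\ge s/4$. This proves the claim.

Finally, take $B=4\Delta^2+B''$, sum over the blocks, and use \eqref{eq:Sigma} and \eqref{eq:traces}.
\end{IEEEproof}

\subsection{Upper bounds below the square root}\label{app:fast}

Let $F(Q,U)=\Delta+\rho B(Q,U)$, where $\rho>0$ is a small constant. Lemmas~\ref{lem:basic} and~\ref{lem:B} give a constant $c_0>0$ with
\begin{equation}\label{eq:F1}
\ell(Q)-\ell(U)\le\ip VF-c_0|\Delta|^p,\qquad |F-\Delta|\le|\Delta| .
\end{equation}
Every outer normal of $\X$ at $Q$ has the form $\nu=\mu I-\Lambda$, where $\mu\ge0$, $\mu(P-\tr Q)=0$, $\Lambda\succeq0$ and $\Lambda Q=0$. By \eqref{eq:B2}, for small $\rho$,
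\begin{equation}\label{eq:F2}
\ip F\nu\ge\mu(P-\tr U)+(1-\rho C)\ip\Lambda U\ge0 .
\end{equation}

\emph{Cases (i) and (ii).} Here $F(\cdot,U)=\nabla\Psi$ for a polynomial $\Psi$ with $\Psi(U)=0$. Its Hessian is bounded on $\X$, uniformly in $U$. Integrating along the segment from $U$ to $Q$ and using \eqref{eq:F1} gives $0\le\Psi(Q)\le|\Delta|^2$.

Under \eqref{eq:OGD}, we have $Q_{n+1}-Q_n=-\gamma_n\hat V_n-\nu_n$ for an outer normal $\nu_n$ at $Q_{n+1}$, and $|Q_{n+1}-Q_n|\le\gamma_n|\hat V_n|$. Expand $\Psi$ at $Q_{n+1}$, apply \eqref{eq:F2}, and then use the Lipschitz continuity of $F$:
\begin{align*}
\Psi(Q_{n+1})-\Psi(Q_n)&\le-\gamma_n\ip{F(Q_{n+1},U)}{\hat V_n}+C\gamma_n^2|\hat V_n|^2\\
&\le-\gamma_n\ip{F(Q_n,U)}{\hat V_n}+C\gamma_n^2|\hat V_n|^2 .
\end{align*}
Divide by $\gamma_n$, take expectations, and sum by parts. With $1/\gamma_0=0$ and $\Delta_n=Q_n-U$, inequality \eqref{eq:F1} yields
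\[
\E\sum_{n=1}^T[\ell_n(Q_n)-\ell_n(U)]\le
\sum_{n=1}^T\E\Big[\Big(\frac1{\gamma_n}-\frac1{\gamma_{n-1}}\Big)|\Delta_n|^2-c_0|\Delta_n|^p\Big]+C\sum_{n=1}^T\gamma_n .
\]
If $p=2$ and $\gamma_n=C'/n$ with $C'\ge1/c_0$, each bracket is nonpositive, and the bound is $O(\log T)$. If $p=3$ and $\gamma_n=n^{-3/4}$, each bracket is at most $\sup_{x\ge0}(n^{-1/4}x^2-c_0x^3)\le c_0^{-2}n^{-3/4}$, and the bound is $O(T^{1/4})$.

\emph{Case (iii).} Now $F$ need not be a gradient, so we use a different policy, which is not computationally efficient. It combines three known devices: a fixed-point choice of action \cite{GGM}, second-order exponential weights \cite{vEK}, and the factor $1+x+x^2/2$ of \cite{Cat}.

Let $\mathcal U\subset\X$ be a $1/T$-net with $\log|\mathcal U|\le C\log T$. Put
\[
v^2=d\bar V^2,\qquad \eta=\frac{c_0}{4v^2},\qquad y(Q,U)=\tfrac12\eta^2v^2|F(Q,U)|^2 .
\]
Start from the weights $w_1(U)=1/|\mathcal U|$. In frame $n$, play the lexicographically first zero in $\X$ of
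\[
\bar F_n(Q)=\sum_{U\in\mathcal U}w_n(U)\frac{F(Q,U)}{1+y(Q,U)} .
\]
A zero exists. Indeed, by Brouwer's theorem, $Q\mapsto\proj_\X(Q-\bar F_n(Q))$ has a fixed point. At that point $-\bar F_n$ is an outer normal, so \eqref{eq:F2} gives $-|\bar F_n|^2\ge0$. Then update
\[
w_{n+1}(U)=w_n(U)\,\frac{1+x+x^2/2}{1+y(Q_n,U)},\qquad x=\eta\ip{\hat V_n}{F(Q_n,U)} .
\]
The weights stay positive. Since $\E[x^2/2\mid\F_n]\le y(Q_n,U)$ and $\bar F_n(Q_n)=0$, their sum is a supermartingale. By Jensen's inequality, $\E\log w_{T+1}(U)\le0$ for each $U\in\mathcal U$.

For all real $x$, we have $\log(1+x+x^2/2)\ge x-x^2/2$: the difference vanishes at $0$, and its derivative has the sign of $x$. Together with $\log(1+y)\le y$, this gives
\[
\E\sum_n\ip{V_n}{F(Q_n,U)}\le\frac{\log|\mathcal U|}{\eta}+\eta v^2\,\E\sum_n|F(Q_n,U)|^2
\le\frac{\log|\mathcal U|}{\eta}+c_0\,\E\sum_n|\Delta_n|^2 .
\]
By \eqref{eq:F1}, the mean regret against each $U\in\mathcal U$ is $O(\log T)$. The losses are uniformly Lipschitz, so passing from $\mathcal U$ to $\X$ costs $O(1)$. \hfill$\blacksquare$

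\subsection{Regret of annealed MXL}\label{app:mxl}

Write $X_n=Q_n/P$ and $X_*=U/P$. Let $\zeta(x)=-x\log x$, and set
\[
h(X)=-\tr[\zeta(X)+X],\qquad D(A\|B)=\tr[A\log A-A\log B-A+B].
\]
Then $D$ is the Bregman divergence of $h$, and $D\ge0$ by Klein's inequality. We also use Pinsker's inequality in the form
\begin{equation}\label{eq:pinsker}
D(A\|B)\ge\tfrac12\|A-B\|_1^2\qquad\text{if }\tr A,\ \tr B\le1 .
\end{equation}
To obtain this form, measure in an eigenbasis of $A-B$, which does not increase $D$ \cite{Lin75}. Then apply the scalar bound $a\log(a/b)-a+b\ge3(a-b)^2/(2a+4b)$ \cite[proof of Lemma~2.5]{Tsy} and the Cauchy--Schwarz inequality.

The usual analysis bounds $h(X_*)-h(X_n)$ by the range of $h$, which produces the logarithm of the dimension. The next lemma replaces this bound by $\log m$, plus terms that telescope or are absorbed by the curvature. Its first case adapts the entropy inequality for quantum measurements of \cite{Lin72}.

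\begin{lemma}\label{lem:entropy}
Fix $X_*$ and $T\ge2$. There are a matrix $B_*\in\mathcal H$ with $0\preceq B_*\preceq(C\log T)I$ and a blockwise map
\[
f(X)_k=a_kX_k+b_0\,\zeta(X_k),\qquad |a_k|\le C\log T,\quad b_0\in\{0,1\},
\]
with the following property. Let $X,W\in\mathcal H$ satisfy $X\succeq0$, $\tr X\le1$ and $0\preceq W\preceq\lambda I$, and let $\omega\ge1$. Put $\tilde V=\omega I-W$ and $\xi=|W^{1/2}(X-X_*)W^{1/2}|$. Then
\begin{equation}\label{eq:entropy}
\omega[h(X_*)-h(X)]\le\omega(\log m+C/T)+\ip{\tilde V}{f(X)-B_*}+C\xi\log T .
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{The case $m=\lambda$.} Let $A=W^{1/2}XW^{1/2}$ and $J=(W/\lambda)^{1/2}$. The function $\zeta$ is concave with $\zeta(0)=0$, and $\|J\|\le1$. So Jensen's inequality gives $x^\dag J\zeta(X)Jx\le\zeta(x^\dag Ax/\lambda)$ for every unit vector $x$. Sum over an eigenbasis of $A$ and multiply by $\lambda$:
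\[
\ip W{\zeta(X)}\le\tr\zeta(A)+\ip WX\log\lambda .
\]
Next, let $A_*=X_*^{1/2}WX_*^{1/2}$. Expanding $D(A_*\|X_*)\ge0$ on the range of $X_*$ gives
\[
\tr\zeta(A_*)\le\ip W{\zeta(X_*)}+\ip{I-W}{X_*}\le\ip W{\zeta(X_*)}+\ip{\tilde V}{X_*}.
\]
The matrix $A_*$ has the same spectrum as $W^{1/2}X_*W^{1/2}$. By Weyl's inequality, its ordered eigenvalues are within $\xi$ of those of $A$. On $[0,\lambda]$, we have $|\zeta(s)-\zeta(t)|\le C|s-t|\log T+C/T$, as one sees by splitting the interval at $T^{-2}$. Also, $|\ip W{X-X_*}|\le\sqrt d\,\xi$. Combining these bounds,
\[
\ip W{\zeta(X)+X-\zeta(X_*)-X_*}\le\ip WX\log\lambda+\ip{\tilde V}{X_*}+C\xi\log T+C/T .
\]
Add $\ip{\tilde V}{\zeta(X)+X-\zeta(X_*)-X_*}$ to both sides, and use $\ip WX\le\omega-\ip{\tilde V}X$. This is \eqref{eq:entropy} with $f(X)=(1-\log\lambda)X+\zeta(X)$ and $B_*=\zeta(X_*)$.

\emph{The case $m=M$.} Let $\bar X$ have blocks $M^{-1}\max\{\tr X_{*,k},1/T\}\,I$, and put $A=-\log\bar X$. Then $A$ commutes with all of $\mathcal H$, and $0\preceq A\preceq\log(MT)I$. Since $X_*\preceq M\bar X$, we have $D(X_*\|\bar X)\le\log M+K/T$. Moreover,
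\begin{gather*}
h(X_*)-h(X)=D(X_*\|\bar X)-D(X\|\bar X)+\ip A{X-X_*},\\
\omega\ip A{X-X_*}=\ip{\tilde V}{AX-AX_*}+\ip A{W^{1/2}(X-X_*)W^{1/2}}.
\end{gather*}
This gives \eqref{eq:entropy} with $f(X)=AX$ and $B_*=AX_*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mxl}]
Take $T$ so large that $\gamma\log d\le1/2$ and $\beta^*>1$. Put $\omega_n=1+\mu_n$ and $s_n=1+\|\hat V_n\|$.

\emph{Step 1: the schedule.} The function $\beta\log\tr e^{Y/\beta}$ is the maximum of $\ip YX+\beta\tr\zeta(X)$ over $X\succeq0$ with $\tr X=1$. It is nonpositive at $(Y_n,\beta_n)$, by induction. An update with multiplier $\mu$ increases it by at most $\|\hat V_n\|-\mu+\gamma(1+\mu)\log d$, which is nonpositive for $\mu=2\|\hat V_n\|+1$. Hence $\mu_n$ exists, and
\[
\omega_n\le2s_n,\qquad |Y_{n+1}-Y_n|\le Cs_n,\qquad Y_n\preceq0 .
\]
By continuity, $\tr X_{n+1}=1$ whenever $\mu_n>0$.

Let $\tau$ be the last $n\le T$ with $\beta_n<\beta^*$. The event $\{n\le\tau\}=\{\beta_n<\beta^*\}$ belongs to $\F_n$, and on it $\beta_n\ge1+\gamma(n-1)$. Consequently,
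\begin{equation}\label{eq:ramp}
\tau\le1+\beta^*/\gamma,\qquad
\E\sum_{n\le\tau}\frac{s_n^2}{\beta_n}\le\frac{C\log T}{\gamma},\qquad
\E\beta_{T+1}\le\beta^*+CT^{1/4}.
\end{equation}
The last bound uses $\beta_{T+1}\le\beta^*+\gamma\omega_\tau$ and $\E\omega_\tau\le(\sum_n\E\omega_n^2)^{1/2}\le C\sqrt T$.

\emph{Step 2: the mirror descent bound.} Write $D_n=D(X_*\|X_n)$. Since $\hat V_n+\mu_nI=\beta_n\log X_n-\beta_{n+1}\log X_{n+1}$, the three-point identity gives
\[
\ip{\hat V_n+\mu_nI}{X_{n+1}-X_*}=\beta_nD_n-\beta_{n+1}D_{n+1}-\beta_nD(X_{n+1}\|X_n)
+(\beta_{n+1}-\beta_n)[h(X_*)-h(X_{n+1})].
\]
Here $\mu_n\tr(X_{n+1}-X_*)\ge0$. By \eqref{eq:pinsker}, $\ip{\hat V_n}{X_n-X_{n+1}}-\beta_nD(X_{n+1}\|X_n)\le\|\hat V_n\|^2/(2\beta_n)$.

Polynomials times $e^y$ are bounded for $y\le0$. So $h(e^{Y/\beta})$ is $C/\beta_n$-Lipschitz on $\{Y\preceq0,\ \beta\ge\beta_n\}$, and $\omega_n|h(X_{n+1})-h(X_n)|\le Cs_n^2/\beta_n$. Let $\xi_n=|W_n^{1/2}(X_n-X_*)W_n^{1/2}|$. Summing over $n$ and using Lemma~\ref{lem:basic} and \eqref{eq:ramp}, we get
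\begin{equation}\label{eq:master}
\frac1P\E\sum_{n=1}^T[\ell_n(Q_n)-\ell_n(U)]\le\frac{\bar V^2T}{2\beta^*}
+\E\sum_{n\le\tau}\Big(\gamma\omega_n[h(X_*)-h(X_n)]-\kappa P\xi_n^2\Big)+CT^{1/4}\log T .
\end{equation}

\emph{Step 3: the entropy terms.} Apply Lemma~\ref{lem:entropy} to each frame $n\le\tau$, with
\[
\tilde V_n=\omega_nI-W_n=Y_n-Y_{n+1}-Z_n .
\]
Since $\gamma\sum_{n\le\tau}\omega_n=\beta_{T+1}-1$, the first term of \eqref{eq:entropy} contributes at most $\beta^*\log m+CT^{1/4}$ to \eqref{eq:master}. For the last term,
\[
\sum_{n\le\tau}\big(C\gamma\xi_n\log T-\kappa P\xi_n^2\big)\le C\tau\gamma^2\log^2T\le CT^{1/4}\log^2T .
\]
In the middle term, $Z_n$ contributes zero in expectation, because $X_n$ and $\{n\le\tau\}$ are $\F_n$-measurable. As $Y_{\tau+1}\preceq0\preceq B_*$,
\[
-\sum_{n\le\tau}\ip{Y_n-Y_{n+1}}{B_*}=\ip{Y_{\tau+1}-Y_1}{B_*}\le C\log T .
\]
It remains to treat $f$. Define
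\[
\Phi(Y,\beta)=\beta\sum_k\tr g_k(Y_k/\beta),\qquad g_k(y)=(a_k+b_0-b_0y)e^y,
\]
where $Y_k$ is the $k$th block of $Y$. Then $\nabla_Y\Phi=f(e^{Y/\beta})$. For $Y\preceq0$, we have $|\Phi|\le C\beta\log T$ and $|\partial_\beta\Phi|\le C\log T$. A scalar Lipschitz function keeps its constant on Hermitian matrices in the Frobenius norm \cite[Lemma~VII.5.5]{Bha}, so $\nabla_Y\Phi$ is $(C\log T)/\beta$-Lipschitz in $Y\preceq0$. Hence
\[
\ip{Y_n-Y_{n+1}}{f(X_n)}\le\Phi(Y_n,\beta_n)-\Phi(Y_{n+1},\beta_{n+1})
+C\Big(\beta_{n+1}-\beta_n+\frac{s_n^2}{\beta_n}\Big)\log T .
\]
By \eqref{eq:ramp}, the sum over $n\le\tau$ has mean at most $C\sqrt T\log T$. After multiplication by $\gamma$, this is $CT^{1/4}\log T$.

Thus \eqref{eq:master} is at most $\bar V^2T/(2\beta^*)+\beta^*\log m+CT^{1/4}\log^2T$. The choice of $\beta^*$ gives \eqref{eq:new}.
\end{IEEEproof}

\subsection{Lower bounds in Theorem~\ref{thm:rates}}\label{app:lower}

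We draw a hidden parameter and then draw the channels of Section~\ref{sec:hard}. Conditionally on these draws, the channel sequence is fixed and the noise satisfies \eqref{eq:noise}. So $\Rm(T)$ is at least the smallest average regret of a policy against a comparator that depends on the hidden parameter. Given that parameter, $Q_n$ is independent of the channel in frame $n$, so we may replace $\ell_n$ by $\bar\ell$. We condition on the user's private randomness and treat the policy as deterministic.

\emph{The bound $\Omega(\log T)$, for every $\lambda>1$.} Take $r=1$ and $\pi=\eps=0$, so that $b=\lambda$. The hidden parameter is $q\in[0,\min\{P,\lambda-1\}]$, and the comparator is $U=q$. By \eqref{eq:mean} and \eqref{eq:meanlow}, the regret in frame $n$ is at least $c(Q_n-q)^2$.

The only informative entry of the gradient is $1-\lambda/(\lambda-q+Q_n)$. Its derivative in $q$ has modulus at most $\lambda$. Add independent $\mathcal N(0,\sigma^2)$ noise to this entry. Then $n$ observations carry Fisher information at most $n\lambda^2/\sigma^2$.

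Give $q$ a smooth prior that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality \cite{GL} states that data with Fisher information at most $I_1$ leave a Bayes mean squared error of at least $1/(I_0+I_1)$. Hence
\[
\Rm(T)\ge c\sum_{n=1}^T\frac1{I_0+n\lambda^2/\sigma^2}=\Omega(\log T).
\]

\emph{The bounds $\Omega(\sqrt T)$ and $\Omega(T^{1/4})$.} Take $r=2$, $\eps=c_1/\sqrt T$ and $A=\theta J$, where $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\theta$ is a hidden uniform sign. Choose the remaining parameters as follows.
\begin{itemize}
\item If $\lambda>2$ and $M\ge2$, let $\pi=0$ and $q=\min\{P/2,(\lambda-2)/4\}$. Then $b-q\ge(\lambda+2)/4>1$.
\item If $\lambda=2$ and $M,N\ge2$, let $q=\sqrt\eps/4$ and $\pi=2q$. Then $b-q=1+q$.
\end{itemize}
In both cases $\eps/q\to0$, and the channels are admissible for large $T$.

Define the comparator by $SUS=q(I+\theta J)$. It is positive semidefinite, and $\tr U=2q(1-\eps)\le P$ for large $T$. By \eqref{eq:mean},
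\begin{equation}\label{eq:comp}
\bar\ell(U)=-\lambda\pi\log(1-q^2/b^2)-2\eps q\le-\tfrac32\eps q .
\end{equation}
Indeed, the first term vanishes in the first case, and it is at most $8q^3=\eps q/2$ in the second.

Now consider the user's profile $Q$. If $\tr Q>5q$, then $t=\tr X\ge\tr Q/(1+\eps)\ge4q$ for large $T$. Inequality \eqref{eq:meanlow} then gives $\bar\ell(Q)\ge c(t-2q)^2-\eps t\ge(cq-\eps)t\ge0$. If $\tr Q\le5q$, we use only the last term of \eqref{eq:meanlow} and $|X-Q|\le C\eps$. In either event,
\begin{equation}\label{eq:user}
\bar\ell(Q)\ge-\theta\eps\,\psi(Q)-C\eps^2,\qquad \psi(Q)=\ip JQ\,\mathbf 1\{\tr Q\le5q\}.
\end{equation}
The function $\psi$ does not depend on $\theta$, and $|\psi|\le5q$.

Let the $Z_n$ be independent isotropic Gaussian matrices on the Hermitian $2\times2$ corner, with $\E|Z_n|^2=\sigma^2$. For a given channel state, the channels under $\theta=\pm1$ differ by at most $C\eps$. By \eqref{eq:grad}, so do the gradients at any $Q\in\X$. The law of the states does not depend on $\theta$. By the chain rule, the relative entropy between the two joint laws of states and observations is therefore at most $CT\eps^2=Cc_1^2$.

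Choose $c_1$ so small that Pinsker's inequality bounds the total variation distance by $1/5$. Then $\E[\theta\psi(Q_n)]\le q$ for every $n$. By \eqref{eq:comp} and \eqref{eq:user},
\[
\Rm(T)\ge\tfrac12T\eps q-C .
\]
This is $\Omega(\sqrt T)$ in the first case and $\Omega(T^{1/4})$ in the second. \hfill$\blacksquare$

\subsection{Optimality of the leading constant}\label{app:sharp}

We hide the best beam among $r$ Fourier beams, all of which place equal power on each antenna. As in \cite{ABRW}, the feedback consists of slightly biased random signs.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
Fix $\delta\in(0,1/2)$. Take $r=\lfloor m/\log m\rfloor$, $\pi=0$ and $q=P/r$, so that $b=\lambda/r\ge\log m$. Let $m$ be so large, in terms of $P$ and $\delta$, that
\begin{equation}\label{eq:large}
b\ge\max\{4,\,12P\delta^{-3/2}\},\qquad r(r+1)\le\delta^2(m^2-1),\qquad r^{-\delta^2/(1+\delta)}\le\delta .
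\end{equation}
Put $s=\sigma-\lambda\ge\lambda(m^2-1)$ and $\eps=(1-\delta)^3s\sqrt{2\log r/T}$. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with all other parameters fixed, and they are uniform over policies.

Let $u_1,\dots,u_r$ be the Fourier basis of $\mathbb C^r$, and let $\Pi_j=u_ju_j^\dag$. Every diagonal entry of $\Pi_j$ is $1/r$. Under hypothesis $j\ge1$, take $A=\Pi_j$. Under hypothesis $0$, take $A=0$. Since $b-q\ge b/2\ge2$, these channels are admissible for large $T$.

\emph{Step 1: the regret.} Under hypothesis $j\ge1$, the comparator $U=(1-\eps)P\Pi_j$ has $SUS=P\Pi_j$, so $\bar\ell(U)=-\eps P$. Also, $\ip{\Pi_j}{SQS}=\ip{\Pi_j}Q/(1-\eps)$. By \eqref{eq:meanlow},
\begin{equation}\label{eq:regj}
\E_j[\Reg(T)]\ge T\eps P\Big(1-\frac{\E_j\psi_j}{1-\eps}\Big),\qquad
\psi_j=\frac1{PT}\sum_{n=1}^T\ip{\Pi_j}{Q_n}.
\end{equation}
Note that $\psi_j\ge0$ and $\sum_j\psi_j\le1$.

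\emph{Step 2: the feedback.} Define a symmetric law $\nu$ on Hermitian $r\times r$ matrices $\Xi$ as follows. Form $\sum_j\pm\Pi_j$ with independent uniform signs. With probability $\delta$, conjugate the result by an independent Haar unitary. Then $\|\Xi\|=1$ and $|\Xi|=\sqrt r$.

Let $\mathcal C(G)=\E_\nu[\Xi\ip\Xi G]$ be the covariance operator. A uniform unit vector $u\in\mathbb C^r$ satisfies $\E(u^\dag Gu)^2=((\tr G)^2+|G|^2)/(r^2+r)$. Therefore
\[
\ip G{\mathcal CG}\ge(1-\delta)\sum_j\ip{\Pi_j}G^2+\frac{\delta|G|^2}{r+1}.
\]
By duality, the norm $|G|_*=\ip G{\mathcal C^{-1}G}^{1/2}$ satisfies
\begin{equation}\label{eq:dual}
|\Pi_j|_*\le(1-\delta)^{-1/2},\qquad |G|_*\le\sqrt{(r+1)/\delta}\;|G| .
\end{equation}
Given the corner $V$ of the true gradient, the feedback on that corner is $s\,\Xi$, where $\Xi$ has density
\begin{equation}\label{eq:density}
1+\ip\Xi{\mathcal C^{-1}V}/s
\end{equation}
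with respect to $\nu$. The other entries equal those of $I$ and are reported exactly. Since $|\ip\Xi{\mathcal C^{-1}V}|\le r(r+1)\lambda/\delta$, the density lies in $[1-\delta,1+\delta]$ by \eqref{eq:large}. The feedback has mean $V$, and $\|Z_n\|\le s+\lambda=\sigma$. So \eqref{eq:noise} holds.

\emph{Step 3: the signal.} The density \eqref{eq:density} is affine in $V$, and the channel is drawn afresh in each frame. Given the past observations, the law of the feedback under hypothesis $j$ is therefore \eqref{eq:density} with $V$ replaced by the mean gradient
\[
V^{(j)}(Q)=I-S\diag\Big(\frac b{b-q+(SQS)_{ii}}\Big)S .
\]
Put $z_i=Q_{ii}-q$ and $L=\diag(b/(b+z_i))-I$. From $S=I+\frac\eps2\Pi_j+O(\eps^2)$, we obtain $V^{(0)}-V^{(j)}=\eps(\Pi_j+E)+O(\eps^2)$, where
\[
E=\tfrac12(\Pi_jL+L\Pi_j)-\diag\Big(\frac{b\,\mathrm{Re}(\Pi_jQ)_{ii}}{(b+z_i)^2}\Big).
\]
We have $b+z_i\ge b/2$ and $\sum_i|z_i|\le2P$, so $|\Pi_jL|=|L|/\sqrt r\le4P/(b\sqrt r)$. Also, $\sum_i|(\Pi_jQ)_{ii}|^2=|Qu_j|^2/r\le P^2/r$. Hence $|E|\le8P/(b\sqrt r)$. By \eqref{eq:large} and \eqref{eq:dual}, $|E|_*\le12P/(b\sqrt\delta)\le\delta$. Thus, uniformly in $Q$,
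\begin{equation}\label{eq:signal}
|V^{(j)}-V^{(0)}|_*\le\eps(1-\delta)^{-3/2}+O(\eps^2).
\end{equation}

\emph{Step 4: change of measure.} Let $1+y$ be the conditional likelihood ratio of hypothesis $j$ to hypothesis $0$ in one frame. Conditionally on the past, $\E_0y=0$ and $|y|=O(\eps)$. By \eqref{eq:signal},
\[
\E_0y^2\le\frac{|V^{(j)}-V^{(0)}|_*^2}{(1-\delta)s^2}\le\frac{\eps^2}{(1-\delta)^4s^2}+O(\eps^3).
\]
Taylor's formula and $1+\delta\le(1-\delta)^{-1}$ give
\[
\E_0(1+y)^{1+\delta}\le1+\frac{\delta\eps^2}{2(1-\delta)^5s^2}+O(\eps^3)
=1+\frac{\delta(1-\delta)\log r}{T}+O(T^{-3/2}).
\]
Multiplying over the frames, the full likelihood ratio $\mathcal L_j$ satisfies $\E_0\mathcal L_j^{1+\delta}\le(1+o(1))\,r^{\delta(1-\delta)}$. Apply H\"older's inequality jointly over $j$ and the observations, using $\sum_j\psi_j^{(1+\delta)/\delta}\le1$:
\[
\frac1r\sum_{j=1}^r\E_j\psi_j=\frac1r\sum_{j=1}^r\E_0[\mathcal L_j\psi_j]
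\le(1+o(1))\,r^{\frac{\delta(1-\delta)}{1+\delta}}\,r^{-\frac{\delta}{1+\delta}}\le\delta+o(1).
\]
Averaging \eqref{eq:regj} over $j$ now yields
\[
\liminf_{T\to\infty}\Rm(T)/\sqrt T\ge(1-\delta)^4Ps\sqrt{2\log r}.
\]
As $m\to\infty$, we have $\log r/\log m\to1$ and $s/\bar V\ge(m^2-1)/(m^2+1)\to1$. Choosing $\delta$ small and then $m_0$ large completes the proof.
\end{IEEEproof}

\end{document}
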